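# Single-Parameter Submodular Data Auctions Can Be Made Truthful in Expectation at Arbitrarily Small Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study auctions that sell $n$ data points exclusively to $m$ bidders, each of whom values a dataset at a private scalar times his own public monotone submodular function. For coverage functions, Han, Esmaeili, Albert and Xu obtained an incentive compatible $(1-1/e)$-approximation by rounding a linear program and burning data. We remove the need for a linear program. For every fixed $\varepsilon>0$, any algorithm that $\alpha$-approximates welfare for all nonnegative scalars can be turned, as a black box and without a prior, into a mechanism that is exactly truthful in expectation and $(\alpha-\varepsilon)$-approximate on every bid profile. The reduction takes polynomial time when the nonzero types lie in a public range of constant ratio. For unrestricted types it takes time polynomial in $n$ and quasi-polynomial in $m$. Within these time bounds we get a truthful-in-expectation $(1-1/e-\varepsilon)$-approximation from value queries alone. The constant $1-1/e$ is optimal even without incentives.

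## 1 Introduction

Platforms that use Retrieval Augmented Generation (RAG) compete for exclusive access to documents. Han, Esmaeili, Albert and Xu [13] model this as a combinatorial auction in which bidder $i$ values a dataset $D$ at $\theta_i f_i(D)$. The function $f_i$ measures coverage and is public, while the scalar $\theta_i$ is private. An allocation rule can be made truthful exactly when each bidder's expected coverage is monotonic in his own bid.

They observe that the standard algorithms for submodular welfare, greedy and continuous greedy, appear unable to meet this condition. Their remedy is *data burning*. They solve a linear program, whose optimum is monotonic, and round it. They then discard data at random until each bidder has exactly $1-1/e$ times his fractional coverage.

This argument needs a relaxation that can be solved exactly. Other measures of the worth of data, such as information gain, are submodular but come with no such relaxation. The argument also ties the mechanism to one algorithm, so a better algorithm need not give a better auction.

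This leaves a basic question: does incentive compatibility cost anything in the approximation ratio of these auctions? Goel, Karande and Wang [12] raised it for bidders who share one function $f$, and Huang, Wang and Zhou [15] settled that case by using its symmetry. We treat arbitrary, different submodular functions. Our contributions are as follows, and all proofs are in the appendix.

1. **Caps That Hide the Bids.** Section 3 gives each bidder a cap on the value he may receive. When the types have constant ratio, the caps keep nearly all of the optimal welfare, and their total worth is only a constant multiple of it. A bidder can change anyone's cap only by changing his own by a large factor.

2. **A Nearly Lossless Reduction.** Section 4 turns any $\alpha$-approximation algorithm into a truthful-in-expectation $(\alpha-\varepsilon)$-approximation (Theorem 4.2). For fixed $\varepsilon$, the time is polynomial if the nonzero types have constant ratio, which includes every fixed finite type set in the model of [13]. Otherwise it is quasi-polynomial in the number of bidders.

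3. **The Optimal Ratio.** Within the same time bounds, we obtain the ratio $1-1/e-\varepsilon$ for all monotone submodular functions given by value oracles (Corollary 4.3).

### 1.1 Additional Discussion on Related Work

**Partially public valuations.** For a common function $f$, Goel et al. [12] obtain ratio $\Omega(\alpha/\log m)$ in polynomial time and $\Omega(\alpha)$ in quasi-polynomial time. Huang et al. [15] lose arbitrarily little, but require the feasible allocations to be closed under permuting the bidders. Together with [13], these are the closest earlier results.

**Combinatorial auctions.** Lavi and Swamy [17] and Dughmi, Roughgarden and Yan [8] obtain truthfulness in expectation by optimizing a convex program. The latter reach $1-1/e$ for matroid rank sums. If the submodular functions are private, Dughmi and Vondrák [9] show that truthfulness in expectation with polynomially many value queries forces a polynomial loss.

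**Black-box reductions.** Hartline and Lucier [14] give a nearly lossless reduction for Bayesian incentive compatibility. Dughmi and Roughgarden [7] give a prior-free one for packing problems that have an FPTAS. Chawla, Immorlica and Lucier [5] rule out a prior-free reduction for general single-parameter problems, using constraints that forbid burning. For downward-closed problems, Suksompong [21] rules out preserving the algorithm's welfare at every profile. Gergatsouli, Lucier and Tzamos [11] rule out maximal-in-distributional-range reductions that preserve expected welfare. Banihashem, Hajiaghayi and Lucier [2] rule out efficient dominant-strategy reductions with constant additive loss in expected welfare. These bounds are consistent with our result, which preserves the approximation ratio up to a fixed $\varepsilon$.

**Techniques we borrow.** Random cancellation to restore monotonicity appears in [1] as well as [13]. Marginal values serve as prices in [6, 18], and multiplicative price updates on several copies of an item appear in [3, 16]. Repairing monotonicity by resampling bids is due to [14], where the prior is known. Our substitute for the prior, Lemma A.2, is related in spirit to the coordinate-by-coordinate steering of [10] and the entropy analysis of unmixed Markov chains in [19].

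## 2 Model and Problem Statement

The seller has a database $\mathcal{DB}$ of $n$ points and faces $m\ge2$ bidders. An allocation gives the bidders disjoint datasets $D_1,\dots,D_m$.

**Submodular Value Function:** Bidder $i$ has value $\theta_if_i(D_i)$. The function $f_i$ is public, monotone and submodular, with $f_i(\emptyset)=0$. We write $f_i(j\mid D)=f_i(D\cup\{j\})-f_i(D)$. The type $\theta_i\ge0$ is private.

For bids $b$, let $\mathcal W^*(b)$ be the maximum of $\sum_ib_if_i(D_i)$ over allocations. An *$\alpha$-approximation algorithm* $\mathcal A$ takes any $w\in\mathbb R^m_{\ge0}$ and returns an allocation with $\mathbb E\sum_iw_if_i(D_i)\ge\alpha\mathcal W^*(w)$. We will call it on weights that need not be possible types. A call to $\mathcal A$, a value query, and an elementary operation on real numbers each count as one step.

**Data Burning:** Call a vector $x\ge0$ *feasible* if some lottery over allocations has $\mathbb Ef_i(D_i)\ge x_i$ for all $i$. Given such a lottery explicitly, the seller can deliver exactly $x$. She lets bidder $i$ keep his dataset with probability $x_i/\mathbb Ef_i(D_i)$ and otherwise gives him nothing.

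**Bidding Setting and Objectives:** A mechanism is *truthful in expectation* if bidding $\theta_i$ maximizes bidder $i$'s expected value minus payment, whatever the others bid. Let $q_i(b)$ be the expectation of $f_i(D_i)$. By Myerson's lemma [22], if $q_i$ is nondecreasing in $b_i$, then the payments
$$b_iq_i(b)-\int_0^{b_i}q_i(t,b_{-i})\,dt\tag{1}$$
make the mechanism truthful and individually rational in expectation. Here $q_i$ is taken to be zero below the lowest positive type. We therefore seek a monotonic rule with high welfare on every bid profile.

## 3 Welfare Maximization under Coarse Caps

Fix $0<\varepsilon\le1/10$ and $L\ge1$. In this section all bids lie in $[1,e^L]$. The functions $f_i$ may have arbitrary, different scales. Set
$$J=\lceil\varepsilon^{-2}\rceil,\qquad C=J+1+\lceil2L/\varepsilon^3\rceil,\qquad M=(2C/\varepsilon^2)^{1/\varepsilon^3}.$$
If there are fewer than $J$ bidders, we add dummy bidders with the zero function and bid $1$. Ties are broken by index.

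Algorithm 1 runs a tentative sale in which a point may have several *holders*. It records only the order of magnitude of each bidder's demand.

> **Algorithm 1: Coarse Caps**
>
> 1. Start with $D_i^0=\emptyset$ for all $i$. Among pairs $(i,j)$ such that $j\notin D_i^0$ and $j$ has fewer than $J$ holders, choose one maximizing $f_i(j\mid D_i^0)$. Add $j$ to $D_i^0$, making $i$ a holder of $j$. Repeat until every point has $J$ holders.
> 2. Let $p_j^0$ be the marginal value with which $j$ received its $J$-th holder. Set its price to $p_j=p_j^0$. Draw independent uniform shifts $\sigma_i\in[0,1)$.
> 3. For each bidder $i$ in turn:
>    - Form a chain of sets starting at $D_i^0$. Add the remaining points of positive price one at a time, always choosing the largest ratio of marginal value to price.
>    - Follow the chain while $b_i$ times the next marginal value is at least the next price. Call the set reached $D_i$.
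>    - Let the *level* $g_i$ be $f_i(D_i)$ rounded down to $\{M^{t+\sigma_i}:t\in\mathbb Z\}\cup\{0\}$.
>    - Let $E_i$ be the first set of the chain with $f_i(E_i)\ge g_i$. For each $j\in E_i\setminus D_i^0$, make $i$ a holder of $j$ and multiply $p_j$ by $1+\varepsilon^3$.
> 4. Output the levels $g_i$ and the *caps* $c_i=\varepsilon Mg_i/(2C)$.

The first lemma limits a bidder's influence and bounds the total worth of the caps.

**Lemma 3.1.** *Fix the shifts.*

*(i) For fixed $b_{-i}$, the level $g_i$ is nondecreasing in $b_i$. Two bids that give the same $g_i$ give the same levels to all bidders.*

*(ii) An explicit lottery delivers $g_i/C$ to every bidder $i$. Hence $\sum_ib_ic_i\le M\,\mathcal W^*(b)$.*

An optimal allocation may exceed the caps. However, a bidder who far exceeds his demand values his dataset at little more than its price. A small random set of other holders can then take over those points at almost no loss.

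**Lemma 3.2.** *For every $b$ there is a feasible vector $x^*\le c$, depending on the shifts, with $\mathbb E_\sigma[b\cdot x^*]\ge(1-7\varepsilon)\mathcal W^*(b)$.*

Next we make $\mathcal A$ respect the caps. Let $F=\max_if_i(\mathcal{DB})$, which we may assume is positive. Let $I$ be the set of bidders with $c_i\ge\varepsilon F/(me^L)$, and put $\Gamma=Mme^L/\varepsilon$.

**Lemma 3.3.** *For every $\gamma\in(0,1)$ there is an algorithm $\mathcal B$, depending on the bids only through $c$, that takes $w\in\mathbb R_{>0}^I$, calls $\mathcal A$ at most $\lceil\Gamma^2/\gamma^2\rceil$ times, and returns $\mathcal B(w)\in[0,1]^I$. It also returns an explicit lottery delivering $(c_i\mathcal B_i(w))_{i\in I}$. For every feasible $x^*\le c$,*
$$\mathbb E[w\cdot\mathcal B(w)]\ge\sum_{i\in I}w_i\left(\alpha x_i^*/c_i-\gamma\right).$$

## 4 Incentive Compatible Welfare Maximization

The algorithm $\mathcal B$ need not be monotonic. We repair it with the following tool.

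**Lemma 4.1.** *Let $\mathcal B$ be a randomized algorithm from $\mathbb R^m_{>0}$ to $[0,1]^m$. Suppose bidder $i$ reports $v_i\in[\ell_i,e^L\ell_i]$, where $\ell_i\in[1,\Gamma]$ is public. For $0<\gamma\le1/10$ there is a randomized rule $\hat q(v)\ge0$, computable with $(2m\Gamma)^{\mathrm{poly}(L/\gamma)}$ steps and calls to $\mathcal B$, with the following properties.*

*(i) The vector $\hat q(v)$ is at most an explicit average of outputs of $\mathcal B$.*

*(ii) For every fixing of the coins, $\hat q_i$ is a nondecreasing step function of $v_i$. Its steps lie on a known grid of size $\mathrm{poly}(L/\gamma)$.*

*(iii) If $x\in[-1,1]^m$ satisfies $\mathbb E[w\cdot\mathcal B(w)]\ge w\cdot x$ for all $w$, then for all $v$,*
$$\mathbb E[v\cdot\hat q(v)]\ge v\cdot x-O(\gamma)\sum_iv_i.$$

The loss in (iii) is proportional to the welfare of serving everyone in full. In the original auction this can be $m$ times the optimum. Under the caps it is at most $M$ times the optimum.

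The caps depend on the bids, so a bidder might gain by changing them. A rarely used side lottery prevents this. It gives a bidder at least as much at his next level as the whole mechanism can give him at his current one.

> **Algorithm 2: Caps + Monotonic Repair**
>
> 1. Remove the bidders who bid zero, and run Algorithm 1 on the rest.
> 2. Put $\gamma=\varepsilon/M$ and build $\mathcal B$ as in Lemma 3.3.
> 3. Compute $\hat q$ from Lemma 4.1 for the bidders in $I$, with $\ell_i=c_i/\min_{k\in I}c_k$ and $v_i=b_i\ell_i$. Set $\hat q_i=0$ outside $I$.
> 4. With probability $\varepsilon$, deliver $(g_i/C)_i$. Otherwise deliver $(c_i\hat q_i)_i$.

Unrestricted types reduce to this case by keeping only the highest of a family of randomly shifted bands of bids. This gives our main result.

**Theorem 4.2.** *Let $f_1,\dots,f_m$ be public monotone submodular functions, let $\mathcal A$ be an $\alpha$-approximation algorithm for them, and let $0<\varepsilon\le1/10$. There is a mechanism that is truthful and individually rational in expectation and has expected welfare at least $(\alpha-\varepsilon)\mathcal W^*(b)$ for every bid profile $b$. It uses only value queries and calls to $\mathcal A$. Including payments, it runs in time*

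*(a) $\mathrm{poly}(n)\cdot m^{(L/\varepsilon)^{O(1/\varepsilon^3)}}$, if the nonzero types lie in a public interval whose endpoints have ratio $e^L$, with $L\ge1$;*

*(b) $\mathrm{poly}(n)\cdot\exp\big((\varepsilon^{-1}\ln m)^{O(1/\varepsilon^3)}\big)$, for arbitrary nonnegative types.*

Continuous greedy is a polynomial-time $(1-1/e)$-approximation in expectation for monotone submodular welfare with value queries [4, 23]. Using it as $\mathcal A$ gives the following.

**Corollary 4.3.** *For every fixed $\varepsilon>0$, bidders with public monotone submodular functions and private scalars admit a truthful-in-expectation $(1-1/e-\varepsilon)$-approximation using value queries. It runs in polynomial time if the nonzero types lie in a public range of constant ratio, and in quasi-polynomial time otherwise.*

Exceeding $1-1/e$ by a constant requires exponentially many value queries, even when all types equal $1$ [20].

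We now describe the idea behind Lemma 4.1. Suppose a bidder is served better at a slightly lower bid. If the seller knew the distribution of the bids, she could resample the bids of all such bidders at once, as in [14]. This raises welfare and leaves the input distribution of the algorithm unchanged.

Without a prior, we add noise to the bids. Given that a noisy bid is one of two adjacent grid points, it is almost equally likely to be either. Uniform resampling still fails, because small biases on many coordinates let the black box distinguish the two distributions. We instead resample in one sweep that uses the black box to steer each choice. Lemma A.2 shows that, apart from a light extra noise, the sweep loses only an amount quadratic in the biases. It also gains in proportion to whatever it remembers about its input. Each round thus converts violations of monotonicity into welfare. Since welfare is bounded, a typical round has few violations, and burning removes them.

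Our exponents are far too large for practical use. We do not know whether polynomial time is possible for unrestricted types, or whether the same ratio can be reached with universal truthfulness.

## A Useful Facts and Lemmas

**Fact A.1.** *Let $0<h\le\gamma\le1/10$ and $L\ge1$. Define distributions on $\mathbb Z$ by*
$$\nu_\lambda(s)=\tanh(\lambda h/2)\,e^{-\lambda h|s|},\qquad \nu=(1-\gamma/L)\,\nu_{1/\gamma}+(\gamma/L)\,\nu_{1+1/L}.$$
*Then:*

*(i) $e^{-h/\gamma}\le\nu(s+1)/\nu(s)\le e^{h/\gamma}$ for all $s$;*

*(ii) $\sum_s\nu(s)e^{h|s|}\le1+3\gamma$;*

*(iii) $\nu(s)e^{hs}\ge\gamma h/(3e^3L)$ whenever $-1\le hs\le L+1$.*

*Proof.* Both rates are at most $1/\gamma$, which gives (i). By concavity of $\tanh$,
$$\sum_s\nu_\lambda(s)e^{h|s|}=\frac{\tanh(\lambda h/2)}{\tanh((\lambda-1)h/2)}\le\frac\lambda{\lambda-1}.$$
This is at most $1+2\gamma$ for the first rate and $1+L$ for the second, which gives (ii). For (iii), use the second component. Its normalizing factor is at least $h/3$, and $hs-(1+1/L)h|s|\ge-3$ in the stated range. ∎

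To *$\delta$-resample* a sign is to replace it, with probability $\delta$, by a fresh uniform sign. Let $\Psi:\{\pm1\}^k\to\mathbb R$, and let $T_1\ge\dots\ge T_k>0$ be *temperatures*. Let $\Psi_i(x)$ be the expectation of $\Psi$ after coordinates $i+1,\dots,k$ of $x$ are independently $\delta$-resampled.

The *sweep* maps $s\in\{\pm1\}^k$ to $t\in\{\pm1\}^k$. For $i=1,\dots,k$, it draws $t_i$ with probability proportional to
$$\exp\big(\Psi_i(t_{<i},t_i,s_{>i})/T_i\big).$$
It does not use the distribution of $s$.

**Lemma A.2.** *Let $s$ have independent coordinates with means $\mu_i$. Let $s'$ be obtained by independently $\delta$-resampling all coordinates of $s$, and let $t$ be the output of the sweep on $s$. Then*
$$\mathbb E\Psi(t)\ge\mathbb E\Psi(s')+\sum_iT_i\Big(\frac\delta2\,\mathbb E\big[\mathbb E[s_i\mid t]^2\big]-\mu_i^2\Big).$$

*Proof.* For a random sign $X$, write $\mathsf d(X\mid Y)=\ln2-H(X\mid Y)$, where $H$ is entropy. A sign of mean $\mu$ has $\mu^2/2\le\mathsf d(X)\le\mu^2$. Put $x^i=(t_{\le i},s_{>i})$ and $Y_i=(t_{<i},s_{>i})$, and define
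$$a_i=\mathsf d(t_i\mid Y_i),\qquad a_i'=\mathsf d(s_i\mid Y_i).$$

Given $Y_i$, the law of $t_i$ maximizes $\mathbb E\Psi_i-T_i\mathsf d$ over all laws of coordinate $i$. This is the Gibbs variational principle. Compare it with the conditional law of $s_i$ and with the uniform law, using weights $1-\delta$ and $\delta$. By the definition of $\Psi_{i-1}$, this gives
$$\mathbb E\Psi_i(x^i)-T_ia_i\ge\mathbb E\Psi_{i-1}(x^{i-1})-(1-\delta)T_ia_i'.$$
Summing over $i$,
$$\mathbb E\Psi(t)-\mathbb E\Psi(s')\ge\sum_iT_i\big(\delta a_i+(1-\delta)(a_i-a_i')\big).\tag{2}$$

We bound each prefix of the unweighted sum. Since $a_i-a_i'=H(x^{i-1})-H(x^i)$ and $H(x^r)\le r\ln2+H(s_{>r})$,
$$\sum_{i\le r}(a_i-a_i')=H(s)-H(x^r)\ge-\sum_{i\le r}\mathsf d(s_i).$$

The law of $t_i$ given $(s,t_{<i})$ depends only on $Y_i$. So, with $\mathrm I$ denoting mutual information,
$$\sum_{i\le r}a_i=r\ln2-H(t_{\le r}\mid s)\ge \mathrm I(s_{\le r};t_{\le r}\mid s_{>r})=\mathrm I(s_{\le r};x^r).$$
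The output $t$ is generated from $x^r$, and the $s_i$ are independent. The last quantity is therefore at least
$$\mathrm I(s_{\le r};t)\ge\sum_{i\le r}\mathrm I(s_i;t)=\sum_{i\le r}\big(\mathsf d(s_i\mid t)-\mathsf d(s_i)\big).$$

Hence, for every $r$,
$$\sum_{i\le r}\big(\delta a_i+(1-\delta)(a_i-a_i')\big)\ge\sum_{i\le r}\big(\delta\,\mathsf d(s_i\mid t)-\mathsf d(s_i)\big).$$
Multiply by $T_r-T_{r+1}\ge0$, where $T_{k+1}=0$, and sum over $r$. Together with (2) and the bounds on $\mathsf d$, this proves the lemma. ∎

## B Omitted Proofs of Section 3

### B.1 Proof of Lemma 3.1

(i) Bidder $i$'s chain does not depend on $b_i$, and a higher bid follows it at least as far. So $g_i$ is nondecreasing in $b_i$. The chain and $g_i$ determine $E_i$, and hence the prices seen by later bidders. Earlier bidders are unaffected by $b_i$.

(ii) The marginal values chosen in Step 1 are nonincreasing over time, by submodularity. If $j\notin D_i^0$ at the end of that step, then $(i,j)$ was available when $j$ received its $J$-th holder. Therefore
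$$f_i(j\mid D_i^0)\le p_j^0\qquad\text{for all }i,j.\tag{3}$$
Since $E_i\subseteq D_i$, a point gains a holder in Step 3 only when $0<p_j\le e^Lp_j^0$. This happens at most $1+2L/\varepsilon^3$ times. So every point has at most $C$ holders.

Choose $r\in\{1,\dots,C\}$ uniformly and give each point to its $r$-th holder, if it has one. The $C$ outcomes partition each $E_i$. By subadditivity, bidder $i$ receives at least $f_i(E_i)/C\ge g_i/C$ in expectation, and burning makes this exact. Thus $\sum_ib_ig_i/C\le\mathcal W^*(b)$, which gives the bound on the caps. ∎

### B.2 Proof of Lemma 3.2

Write $\mathcal W^*=\mathcal W^*(b)$. Let $p$ denote the final prices, and let $p(D)=\sum_{j\in D}p_j$. For $j\in D_i^0$ set $\beta_{ij}=p_j^0$. For $j\in E_i\setminus D_i^0$, let $\beta_{ij}$ be the price that bidder $i$ saw. Put $\beta_i=\sum_{j\in E_i}\beta_{ij}$. We first record four properties.

Each $\beta_{ij}$ is at most $b_i$ times the marginal value with which $j$ entered $E_i$. By submodularity,
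$$b_if_i(D)\ge\sum_{j\in D}\beta_{ij}\qquad\text{for all }D\subseteq E_i.\tag{4}$$

Each of the last $J$ holders $i$ of a point $j$ has
$$\beta_{ij}\ge(1+\varepsilon^3)^{-J}p_j\ge(1-2\varepsilon)p_j.\tag{5}$$

Giving each point to its last holder shows that $\sum_jp_j\le2\mathcal W^*$. The sum of $\beta_{ij}$ over the holders of $j$ is $Jp_j^0+\varepsilon^{-3}(p_j-p_j^0)\le\varepsilon^{-3}p_j$. Hence
$$\sum_i\beta_i\le2\varepsilon^{-3}\mathcal W^*.\tag{6}$$

Finally, $b_if_i(j\mid D_i)\le p_j$ for every $j$. This follows from the stopping rule when $p_j>0$, and from (3) otherwise. So
$$b_if_i(D)\le b_if_i(D_i)+p(D)\qquad\text{for all }D.\tag{7}$$

**Unlucky bidders.** If $f_i(D_i)>0$, write $g_i=M^{-U_i}f_i(D_i)$. Given the earlier shifts, $U_i$ is uniform on $[0,1)$. Call $i$ *unlucky* if $f_i(D_i)>0$ and $U_i>1-\varepsilon^3$, and *lucky* otherwise. By the choice of $M$, a lucky bidder has $c_i\ge f_i(D_i)/\varepsilon$.

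A bidder is unlucky with probability at most $\varepsilon^3$. Given the earlier shifts, $\beta_i$ is nonincreasing in $U_i$, so $\mathbb E[\beta_i\mathbf 1_{i\text{ unlucky}}]\le\varepsilon^3\mathbb E\beta_i$. Fix an optimal allocation $(O_i)$, independent of the shifts. By (6),
$$\mathbb E\sum_{i\text{ unlucky}}\big(b_if_i(O_i)+\varepsilon\beta_i\big)\le3\varepsilon\mathcal W^*.\tag{8}$$

**The lottery.** Now fix the shifts. Call $i$ *small* if $f_i(O_i)\le f_i(D_i)/\varepsilon$, and *large* otherwise. By (7), a large bidder has $p(O_i)\ge(1-\varepsilon)b_if_i(O_i)$.

Make each bidder a *helper* independently with probability $\varepsilon$. Give $O_i$ to every small bidder $i$ who is not a helper. Give each point of a large bidder's $O_i$ to a helper among its last $J$ holders. Such a helper exists with probability $1-(1-\varepsilon)^J\ge1-\varepsilon$. Then discard the datasets of all unlucky bidders.

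Let $x^*$ be the resulting vector of expected values. A lucky bidder receives either a subset of $D_i$ or, if he is small, the set $O_i$. So $x^*\le c$. By (4) and (5),
$$b\cdot x^*\ge(1-\varepsilon)\sum_{i\text{ small}}b_if_i(O_i)+(1-3\varepsilon)\sum_{i\text{ large}}p(O_i)-\sum_{i\text{ unlucky}}\big(b_if_i(O_i)+\varepsilon\beta_i\big).$$
The first two terms total at least $(1-4\varepsilon)\mathcal W^*$. Averaging over the shifts and using (8) finishes the proof. ∎

### B.3 Proof of Lemma 3.3

We use online gradient descent [24]. Put $T=\lceil\Gamma^2/\gamma^2\rceil$, $\kappa=\gamma/\Gamma^2$ and $\lambda_i^1=1$.

In round $t=1,\dots,T$, call $\mathcal A$ with weights $w_i\lambda_i^t/c_i$ on $I$ and zero elsewhere. Let $r_i^t\in[0,\Gamma]$ be the $f_i$-value of bidder $i$'s dataset divided by $c_i$. Let $\lambda_i^{t+1}$ be the projection of $\lambda_i^t-\kappa(r_i^t-1)$ onto $[0,1]$. Return $\mathcal B_i(w)=\min\{1,\frac1T\sum_tr_i^t\}$. The uniform lottery over the $T$ allocations delivers $c_i\mathcal B_i(w)$ after burning.

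For $\lambda\in\{0,1\}$, telescoping $(\lambda_i^t-\lambda)^2$ gives
$$\frac1T\sum_t(\lambda_i^t-\lambda)(r_i^t-1)\le\frac1{2\kappa T}+\frac{\kappa\Gamma^2}2\le\gamma.$$
Hence $\mathcal B_i(w)\ge\frac1T\sum_t(\lambda_i^tr_i^t+1-\lambda_i^t)-\gamma$.

Given the earlier rounds, the expectation of $\sum_iw_i\lambda_i^tr_i^t$ is at least $\alpha\sum_iw_i\lambda_i^tx_i^*/c_i$. Also $1-\lambda_i^t\ge(1-\lambda_i^t)\alpha x_i^*/c_i$. Adding these bounds proves the lemma. ∎

## C Omitted Proofs of Section 4

### C.1 Proof of Lemma 4.1

Set
$$\eta=\gamma^3/L,\qquad\delta=\eta^2,\qquad\rho=h=\eta^4,\qquad K=\lceil\gamma/(\eta\rho h^2)\rceil.$$
A *profile* $u\in\mathbb Z^m$ stands for the weights $\pi(u_i)=e^{hu_i}$. Let $\phi(a)=a-\gamma a^2/2$. For a rule $y:\mathbb Z^m\to[0,1]^m$, write
$$z_i(u)=\phi(y_i(u)),\qquad d_i(u)=\big(y_i(u)-y_i(u+e_i)\big)_+,$$
where $e_i$ is the $i$-th unit vector. For a random profile $u$, define
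$$W(y,u)=\mathbb E\sum_i\pi(u_i)z_i(u),\qquad N(y,u)=\mathbb E\sum_i\pi(u_i)d_i(u),\qquad B(u)=\mathbb E\sum_i\pi(u_i).$$
Thus $W$ is a slightly concave version of welfare, and $N$ measures violations of monotonicity.

> **Algorithm 3: One Round of Repair** (input: a rule $y$ and a profile $u$)
>
> 1. Put each bidder in a set $S$ independently with probability $\rho$. For $i\in S$, draw a uniform sign $s_i$ and let $Q_i=\{u_i,u_i-s_i\}$. For $i\notin S$, let $Q_i=\{u_i\}$. Identify the upper and lower ends of a pair with $+1$ and $-1$, so that $u_i$ has sign $s_i$.
> 2. Obtain $u'$ from $u$ by $\delta$-resampling the signs in $S$. Draw $u''$ uniformly from $Q=\prod_iQ_i$.
> 3. For $i\in S$ and a profile $r$, let $\Delta_i(r)=z_i(\max Q_i,r_{-i})-z_i(\min Q_i,r_{-i})$. Draw $\vartheta$ uniformly from $[0,\eta h]$, and let $G=\{i\in S:\Delta_i(u'')<\vartheta\}$.
> 4. Let $\bar\pi_i$ be the average of $\pi$ on $Q_i$. Run the sweep on $s_G$ with temperatures $T_i=\delta\bar\pi_i$, taken in decreasing order, and with
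> $$\Psi(r_G)=\sum_{i\in G}\bar\pi_i\,z_i(r_G,u'_{-G})+\sum_{i\notin G}\pi(u_i)\,z_i(r_G,u'_{-G}).$$
> Let $\tilde u$ equal the output of the sweep on $G$, and $u'$ elsewhere.
> 5. Output $\tilde u$, $u'$ or $u''$ with probabilities $\frac12$, $\frac12-\delta$ and $\delta$.

Let $y^+(u)$ be the expectation of $y$ at the output profile.

The laws of $\zeta'=u'-u$ and $\zeta''=u''-u$ do not depend on $u$ or $y$. Let $\zeta$ equal $\zeta'$ with probability $1-\delta$, and $\zeta''$ otherwise. Each coordinate of $\zeta$ or $\zeta'$ is nonzero with probability at most $\rho\delta$. Given the support, the nonzero coordinates are independent uniform signs.

**Claim 1.** *Let $u=u^\circ+\xi$, where the coordinates of $\xi$ are independent with the law $\nu$ of Fact A.1, and $u^\circ$ is bounded and independent of $\xi$. Then for every rule $y$,*
$$W(y^+,u)\ge W(y,u+\zeta)+\frac{\rho h}{200}N(y,u+\zeta')-8\eta\rho h^2B(u).$$

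*Proof.* By averaging, we may assume $u^\circ$ is fixed. Put $\mathcal E=\eta\rho h^2B(u)$ and $V(r)=\sum_i\pi(u_i)z_i(r)$, and let
$$\Xi_i=(z_i(\tilde u)-z_i(u''))^2+(z_i(u')-z_i(u''))^2.$$
Given $Q$, the signs $s_i$ are independent. By Fact A.1(i), their means satisfy $|\mu_i|\le h/(2\gamma)$. We also have $\bar\pi_i\le2\pi(a)$ for $a\in Q_i$.

*Step 1: the gain from mixing.* For a random $Y\in[0,1]$,
$$\phi(\mathbb EY)=\mathbb E\phi(Y)+\tfrac\gamma2\mathrm{Var}(Y)\ge\mathbb E\phi(Y)+\tfrac\gamma2\mathrm{Var}(\phi(Y)).$$
Apply this to the final three-way choice, under which $z_i$ has variance at least $\delta\Xi_i/4$. Apply Jensen's inequality to the other coins. This gives
$$W(y^+,u)\ge\mathbb EV(u+\zeta)+\frac12\mathbb E[V(\tilde u)-V(u')]+\frac{\gamma\delta}8\mathbb E\sum_i\pi(u_i)\Xi_i.\tag{9}$$

*Step 2: the cost of noise.* Condition on $u+\zeta$ and on the support of $\zeta$. By Fact A.1(i), each nonzero $\zeta_i$ has conditional mean at most $h/\gamma$ in absolute value. Since $\pi(u_i)\ge\pi(u_i+\zeta_i)(1-h\zeta_i)$,
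$$\mathbb EV(u+\zeta)\ge W(y,u+\zeta)-\frac{2\rho\delta h^2}\gamma B(u)\ge W(y,u+\zeta)-2\mathcal E.\tag{10}$$

*Step 3: the sweep.* Condition on $Q$, $u''$ and $\vartheta$, which determine $G$. Condition also on $u_{-G}$ and $u'_{-G}$. Now $\Psi$ is fixed, and the signs in $G$ are still independent with means $\mu_i$.

Let $\tau=\tanh(h/2)\in[h/3,h/2]$, so that $\pi(u_i)=\bar\pi_i(1+\tau s_i)$ for $i\in G$. For $r\in\{\tilde u,u'\}$,
$$V(r)=\Psi(r_G)+\tau\sum_{i\in G}\bar\pi_is_iz_i(r).$$
Write $\|\cdot\|$ for the conditional $L^2$ norm, and put $\psi_i=\|\mathbb E[s_i\mid\tilde u]\|$. By Cauchy–Schwarz,
$$\mathbb E[s_iz_i(\tilde u)]\ge\mu_iz_i(u'')-\psi_i\,\|z_i(\tilde u)-z_i(u'')\|.$$

Let $\kappa_i=(1-\delta)(1-\mu_i^2)/2\in[1/4,1/2]$. The signs of $u_i$ and $u_i'$ have covariance $2\kappa_i$ and are independent of $u'_{-i}$. So $\mathrm{Cov}(s_i,z_i(u'))=\kappa_i\mathbb E\Delta_i(u')$, and
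$$\mathbb E[s_iz_i(u')]\le\mu_iz_i(u'')+|\mu_i|\,\|z_i(u')-z_i(u'')\|+\kappa_i\mathbb E\Delta_i(u').$$

By Lemma A.2, $\mathbb E[V(\tilde u)-V(u')]$ is at least the sum over $i\in G$ of $\bar\pi_i$ times
$$\frac{\delta^2}2\psi_i^2-\delta\mu_i^2-\tau\psi_i\|z_i(\tilde u)-z_i(u'')\|-\tau|\mu_i|\,\|z_i(u')-z_i(u'')\|-\tau\kappa_i\mathbb E\Delta_i(u').$$
By the AM–GM inequality, this expression is at least
$$-\tau\kappa_i\mathbb E\Delta_i(u')-\frac{\tau^2}{2\delta^2}\mathbb E\Xi_i-2\delta\mu_i^2.$$
Our parameters give $\tau^2/(2\delta^2)\le\gamma\delta/8$ and $2\delta\mu_i^2\le\eta h^2$. Removing the conditioning and using $G\subseteq S$,
$$\frac12\mathbb E[V(\tilde u)-V(u')]\ge R-\frac{\gamma\delta}8\mathbb E\sum_{i\in S}\pi(u_i)\Xi_i-\mathcal E,\tag{11}$$
where $R=-\mathbb E\sum_{i\in G}\frac{\tau\kappa_i}2\bar\pi_i\Delta_i(u')$.

*Step 4: $G$ captures the violations.* For $i\in S$, the definition of $G$ gives
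$$-\Delta_i(u')\mathbf 1_{i\in G}\ge(-\Delta_i(u'))_+-|\Delta_i(u')-\Delta_i(u'')|-\eta h.$$
We bound the contributions of these three terms to $R$, using $\tau\kappa_i/2\in[h/24,h/8]$.

For the first term, keep only the event that $i\in S$ and $s_i=-1$. Since $\phi'\ge1/2$,
$$\mathbb E\big[\mathbf 1_{i\in S}\,\bar\pi_i(-\Delta_i(u'))_+\big]\ge\frac\rho4\mathbb E\big[\pi(u_i)d_i(u_i,u'_{-i})\big]\ge\frac\rho8\mathbb E\big[\pi(u_i')d_i(u')\big].$$
The last step holds because the law of $u_i'$ is at most twice the law of $u_i$, and both are independent of $u'_{-i}$. So the first term contributes at least $\frac{\rho h}{200}N(y,u+\zeta')$.

For the second term, put $\chi_i(a)=|z_i(a,u'_{-i})-z_i(a,u''_{-i})|$. Then $|\Delta_i(u')-\Delta_i(u'')|\le\sum_{a\in Q_i}\chi_i(a)$. Given $Q$, $u'_{-i}$ and $u''_{-i}$, the coordinate $u_i$ equals each end of $Q_i$ with probability at least $1/3$. Also, the event $i\in S$ is independent of $(u_i,u'_{-i},u''_{-i})$. So the second term costs at most
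$$\frac{6h}8\,\mathbb E\sum_{i\in S}\pi(u_i)\chi_i(u_i)\le\rho h\,\mathbb E\sum_i\pi(u_i)\chi_i(u_i).$$

We pay for this with the part of the mixing gain that (11) did not use. For $i\notin S$ we have $\Xi_i\ge\chi_i(u_i)^2$. By the same independence,
$$\frac{\gamma\delta}8\mathbb E\sum_{i\notin S}\pi(u_i)\Xi_i\ge\frac{\gamma\delta}{16}\mathbb E\sum_i\pi(u_i)\chi_i(u_i)^2.$$
For every real $\chi$,
$$\frac{\gamma\delta}{16}\chi^2-\rho h\chi\ge-\frac{4\rho^2h^2}{\gamma\delta}\ge-4\eta\rho h^2.$$

The third term costs at most $\mathcal E$. Altogether,
$$R+\frac{\gamma\delta}8\mathbb E\sum_{i\notin S}\pi(u_i)\Xi_i\ge\frac{\rho h}{200}N(y,u+\zeta')-5\mathcal E.\tag{12}$$
Combining (9)–(12) proves the claim. ∎

**Iterating the repair.** Let $\mathcal B_0(u)=\mathcal B(\pi(u_1),\dots,\pi(u_m))$, and write $y^k(u)=\mathbb E\mathcal B_k(u)$. The algorithm $\mathcal B_{k+1}$ simulates Algorithm 3 for $y^k$ to within total variation distance $\eta\rho h^2$. It then runs $\mathcal B_k$ afresh on the output profile.

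To see that this simulation is efficient, let $\Lambda=\max_i\pi(u_i)/\min_i\pi(u_i)$. With $\mathrm{poly}(m\Lambda/(\eta\iota))$ runs of $\mathcal B_k$, we can estimate every needed $\Delta_i$ and $\Psi_i/T_i$ to within $\iota$, except with probability $\iota$. Since $\vartheta$ is uniform, these errors change $G$ with probability $O(m\iota/(\eta h))$. They change each probability in the sweep by $O(\iota)$. So $1/\iota=\mathrm{poly}(m/\eta)$ suffices. Claim 1 therefore holds with $y^k,y^{k+1}$ in place of $y,y^+$, and with $9$ in place of $8$.

**The rule.** Let $u^\circ_i(v)=\lfloor h^{-1}\ln v_i\rfloor$. Independently of the reports, draw:

- a uniform $k\in\{0,\dots,K-1\}$;
- a vector $\xi$ with independent coordinates of law $\nu$;
- a vector $Z$, the sum of $K-k-1$ independent copies of $\zeta$ and one independent copy of $\zeta'$;
- coin sequences for $\lceil\gamma^{-2}\ln(2m(L/h+2)/\gamma)\rceil$ runs of $\mathcal B_k$.

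Let $\hat y(r)$ be the average of these runs on the profile $r$. If $h|\xi_i|>\ln(2m/\gamma)$ for some $i$, abort and output zero. Otherwise output
$$\hat q_i(v)=\min_{v_i\le v_i'\le e^L\ell_i}\hat y_i\big(u^\circ(v_i',v_{-i})+\xi+Z\big).$$
The minimum is over at most $L/h+2$ profiles. Properties (i) and (ii) hold by construction.

Each level of the recursion moves a coordinate by at most one, and $|Z_i|\le K$. So every visited profile has $\Lambda\le\Gamma e^L(2m/\gamma)^2e^{(4K+1)h}$. The recursion has depth at most $K=\mathrm{poly}(L/\gamma)$, which gives the running time.

**Welfare before burning.** Fix $v$ and put $\Sigma=\sum_iv_i$. Let $u^K=u^\circ(v)+\xi$, and let $u^k=u^{k+1}+\zeta$ with a fresh copy of $\zeta$ each time. Let $\hat u^k=u^{k+1}+\zeta'$. Given $k$, the profile $u^\circ(v)+\xi+Z$ has the law of $\hat u^k$.

If $X$ is a coordinate of a sum of at most $K$ of these increments, then $X$ is symmetric and
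$$\mathbb E(e^{hX}-1)^2\le\mathbb Ee^{2hX}-1\le e^{3K\rho\delta h^2}-1=O(\gamma^2).\tag{13}$$
Together with Fact A.1(ii), this shows that every profile $u$ among the $u^k$ and $\hat u^k$ satisfies
$$\mathbb E|\pi(u_i)-v_i|=O(\gamma v_i).\tag{14}$$
In particular $B(u)=O(\Sigma)$. The hypothesis of (iii) then gives $W(y^0,u^0)\ge v\cdot x-O(\gamma\Sigma)$.

By Claim 1,
$$W(y^{k+1},u^{k+1})\ge W(y^k,u^k)+\frac{\rho h}{200}N(y^k,\hat u^k)-O(\eta\rho h^2\Sigma).\tag{15}$$
The error terms over all $K$ rounds total $O(\gamma\Sigma)$. So $W(y^k,u^k)\ge v\cdot x-O(\gamma\Sigma)$ for every $k$. The profiles $u^k$ and $\hat u^k$ can be coupled to agree with probability at least $1-\delta$. Using (14) and $\phi(a)\le a$, we obtain
$$\mathbb E[v\cdot y^k(\hat u^k)]\ge v\cdot x-O(\gamma\Sigma).\tag{16}$$
Since $0\le W\le B=O(\Sigma)$, summing (15) also gives
$$\frac1K\sum_kN(y^k,\hat u^k)=O\Big(\frac\Sigma{K\rho h}\Big)=O\Big(\frac{\eta h}\gamma\Sigma\Big).\tag{17}$$

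**The cost of burning.** By Fact A.1(ii) and Markov's inequality, the rule aborts with probability at most $\gamma$. By Hoeffding's inequality, all values of $\hat y_i$ in the minima are within $\gamma$ of $y_i^k$, except with probability $\gamma$. These effects cost $O(\gamma\Sigma)$. It remains to bound the loss when the minimum is taken over $y_i^k$ itself.

Call bidder $i$ *regular* if $h|\xi_i|\le1$ and $h|Z_i|\le1$. By Fact A.1(ii) and (13), he is irregular with probability $O(\gamma)$. So irregular bidders cost $O(\gamma\Sigma)$ in total.

Fix $k$, $\xi_{-i}$ and $Z$ with $h|Z_i|\le1$. Let $d(s)$ be the value of $d_i(\hat u^k)$ for the rule $y^k$ when $\xi_i=s$. Taking the minimum lowers bidder $i$'s share by at most $\sum_{0\le t\le L/h}d(\xi_i+t)$. By Fact A.1(iii), a regular bidder therefore loses welfare at most
$$v_i\sum_{-1\le hs\le L+1}d(s)\le O\Big(\frac L{\gamma h}\Big)\sum_s\nu(s)\,v_ie^{hs}d(s)\le O\Big(\frac L{\gamma h}\Big)\mathbb E_{\xi_i}\big[\pi(\hat u_i^k)\,d_i(\hat u^k)\big].$$
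Sum over $i$ and take expectations. By (17), the total is $O(L\eta\Sigma/\gamma^2)=O(\gamma\Sigma)$. Together with (16), this proves (iii). ∎

### C.2 Proof of Theorem 4.2

We prove the ratio $\alpha-O(\varepsilon)$. Dividing $\varepsilon$ by an absolute constant then gives the statement.

**Part (a).** Rescale so that the nonzero types lie in $[1,e^L]$, and run Algorithm 2. Both of its outcomes can be delivered exactly, by Lemmas 3.1(ii), 3.3 and 4.1(i).

*Monotonicity.* Fix $b_{-i}$, the shifts, and an infinite coin sequence for Step 3. Over the remaining coins, bidder $i$ receives
$$q_i(b)=\varepsilon g_i/C+(1-\varepsilon)c_i\hat q_i.$$
Since $c_i=\varepsilon Mg_i/(2C)$ and $M\ge2$,
$$\varepsilon g_i/C\le q_i(b)\le\varepsilon Mg_i/C.\tag{18}$$

A zero bid receives nothing, so consider two positive bids $b_i<b_i'$. By Lemma 3.1(i), their levels satisfy $g_i\le g_i'$.

- If $g_i<g_i'$, then $g_i'\ge Mg_i$. So (18) gives $q_i(b)\le q_i(b_i',b_{-i})$.
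- If $g_i=g_i'$, then all levels agree. Hence so do the caps, the set $I$, the numbers $\ell_k$ and the algorithm $\mathcal B$. Lemma 4.1(ii) gives the same inequality.

*Payments.* We charge (1) for the fixed shifts and coins. The function $q_i(\cdot,b_{-i})$ is a step function. The set $D_i$ changes at no more than $n$ bids, which can be read from bidder $i$'s chain. Between them, $q_i$ changes only on the grid of Lemma 4.1(ii). So (1) can be computed with $(n+1)\,\mathrm{poly}(L/\gamma)$ evaluations of the rule.

*Welfare.* Take $x^*$ from Lemma 3.2. Bidders outside $I$ contribute at most $\varepsilon F\le\varepsilon\mathcal W^*(b)$ to $b\cdot x^*$. By Lemma 3.3, we may apply Lemma 4.1(iii) with $x_i=\alpha x_i^*/c_i-\gamma$. For fixed shifts this gives
$$\mathbb E\sum_{i\in I}b_ic_i\hat q_i\ge\alpha\sum_{i\in I}b_ix_i^*-O(\gamma)\sum_{i\in I}b_ic_i.$$
By Lemma 3.1(ii) and $\gamma=\varepsilon/M$, the last term is $O(\varepsilon)\mathcal W^*(b)$. This outcome is used with probability $1-\varepsilon$. Averaging over the shifts, the expected welfare is at least $(\alpha-O(\varepsilon))\mathcal W^*(b)$.

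*Time.* We have $M=(L/\varepsilon)^{O(1/\varepsilon^3)}$. The total time is therefore
$$\mathrm{poly}(n)\,(2m\Gamma)^{\mathrm{poly}(LM/\varepsilon)}=\mathrm{poly}(n)\cdot m^{(L/\varepsilon)^{O(1/\varepsilon^3)}}.$$

**Part (b).** Remove bidders whose function is zero. Rescale each remaining function, and its type inversely, so that $f_i(\mathcal{DB})=1$. Put $L=\varepsilon^{-1}\ln(m/\varepsilon)$. Draw $\sigma\in[0,1)$ uniformly, and divide the positive reals into the bands
$$\big[e^{L(t+\sigma)},\,e^{L(t+1+\sigma)}\big),\qquad t\in\mathbb Z.$$
Only bidders in the highest occupied band are served. If there is one such bidder, he receives the whole database. If there are several, run part (a) on them with this band as the public interval.

Fix $\sigma$ and $b_{-i}$, and consider the highest band occupied by another bidder. Below that band, bidder $i$ receives $0$. Inside it, the set of participants is fixed, so his share is nondecreasing by part (a). Above it, he receives $1$, the largest possible share. If all others bid zero, every positive bid receives $1$. So the rule is monotonic, and (1) is computed as before.

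With probability $1-\varepsilon$, the highest bid is at least $e^{\varepsilon L}=m/\varepsilon$ times the lower end of its band. In that case the excluded bids total at most $\varepsilon\max_ib_i\le\varepsilon\mathcal W^*(b)$. The expected welfare is thus at least $(\alpha-O(\varepsilon))\mathcal W^*(b)$. Substituting $L$ into part (a) gives the running time. ∎
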